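# On the non-consistency of $L_2$ cross-validation: a proof by averaging

Claude

*Autonomous unpublished manuscript*

*Abstract*: Let $f_n$ be the $L_2$ cross-validated kernel estimate of a univariate density $f$, with a bounded symmetric unimodal density as kernel. Devroye (1989) showed that $\liminf E\int|f_n-f|\ge 1$ if $f$ is monotone on $[0,\infty)$ and $x^{3/4}f(x)\to\infty$ as $x\downarrow0$. We give a short proof by averaging the criterion over the reciprocal of the smoothing factor. For the same kernels and under the same growth condition, but without monotonicity of $f$, the proof gives

$$\int|f_n-f|\to2\quad\text{almost surely.}$$

*AMS 2020 Subject Classifications*: 62G07, 62G20.

*Keywords*: kernel density estimate, least squares cross-validation, non-consistency, unbounded density.

## 1. Introduction

Let $X_1,\ldots,X_n$, $n\ge2$, be independent observations with density $f$. Given a density $K$ and a smoothing factor $h>0$, the kernel estimate is

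$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big).$$

In $L_2$ cross-validation (Rudemo, 1982; Bowman, 1984), one uses $f_n=f_{nH}$, where $H=H_n$ is a measurable minimizer over $h>0$ of

$$C_n(h)=\int f_{nh}^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Section 5 covers the case in which the minimum is not attained. Three earlier results form the background.

(A) For bounded $f$, and under regularity conditions on $K$, the choice $H$ is asymptotically optimal for the integrated squared error (Stone, 1984).

(B) For data with ties, $C_n(h)\to-\infty$ as $h\downarrow0$ once the number of tied pairs exceeds a kernel-dependent multiple of $n$. See Silverman (1986), and also Chiu (1991) and Żychaluk and Patil (2008).

(C) Devroye (1989) proved that $\liminf E\int|f_n-f|\ge1$ when $K$ is bounded, symmetric and unimodal, $f$ is monotone on $[0,\infty)$, and $x^{3/4}f(x)\to\infty$ as $x\downarrow0$. He shows that $C_n(n^{-2})$ is very negative, by bounding its mean and variance. This requires the unimodality of $X_1-X_2$, Khinchine's representation of unimodal laws, two-sided estimates in terms of an auxiliary growth function, and a variance bound for a U-statistic.

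In this note we obtain (C) from a count of pairs, in the spirit of (B), and in a stronger form.

**Theorem.** *Let $K$ be a bounded symmetric unimodal density, and let $f$ be any density with $x^{3/4}f(x)\to\infty$ as $x\downarrow0$. Then, almost surely,*

$$nH\to0\qquad\text{and}\qquad\int|f_n-f|\to2.$$

*In particular, $E\int|f_n-f|\to2$.*

At a fixed $h$, a pair of observations may raise or lower the criterion, according to the distance between them. We show that when $1/h$ is averaged uniformly over an interval $(0,T)$, no pair raises it. We may then discard all pairs except those in one cluster near the origin. Since a minimum is at most an average, this bounds $C_n(H)$ sample by sample. No mean or variance of $C_n$ is needed, and the only random quantity to be estimated is one binomial variable.

From Devroye (1989) we keep the kernel $2K-K*K$, the scale $n^{-2}$, the lower bound of order $-1/h$ for $C_n(h)$, and the plan of deducing non-consistency from a small value of $nH$. Lemma 1 below sharpens his Lemma 1. Lemma 2 is a weighted counterpart of his Lemma 5, which is an instance of the inequality of Anderson (1955). None of these earlier results is used in the proof. We are not aware of a previous use of the averaging step in this problem.

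Sections 2 to 4 contain the proof, and Section 5 records what it requires of $f$ and $H$.

## 2. Two elementary lemmas

**Lemma 1.** *Let $K$ and $f$ be densities. If $nh\to0$, then $\int|f_{nh}-f|\to2$, uniformly over all values of $X_1,\ldots,X_n$.*

**Lemma 2.** *Let $K$ be a bounded symmetric unimodal density, and put $L=2K-K*K$. For every $s>0$,*

$$\int_0^suL(u)\,du\ \ge\ \Big(1-2\int_0^sK\Big)\int_0^suK(u)\,du\ \ge\ 0.$$

**Proof of Lemma 1.** We have $\int|f_{nh}-f|=2-2\int\min(f_{nh},f)$. For $a>0$, the function $\min(\cdot,a)$ is subadditive on $[0,\infty)$, so

$$\int\min(f_{nh},f)\le\int_{f>a}f+\sum_{i=1}^n\int\min\Big(\frac{K_h(x-X_i)}n,\,a\Big)dx=\int_{f>a}f+\int\min(K,anh).$$

Take $a=(nh)^{-1/2}$. The last two integrals do not involve the data, and they tend to zero by dominated convergence. □

**Proof of Lemma 2.** For $u>0$, split the convolution integral at $0$ and $u$. By symmetry, each of the two outer parts equals $\int_0^\infty K(y)K(u+y)\,dy$. This is at most $K(u)/2$, since $K$ is nonincreasing on $[0,\infty)$. Hence

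$$L(u)\ge K(u)-\int_0^uK(x)K(u-x)\,dx.$$

Multiply by $u$ and integrate over $(0,s)$. With $y=u-x$, the subtracted term becomes

$$\iint_{x,y>0,\ x+y<s}(x+y)K(x)K(y)\,dx\,dy\ \le\ 2\Big(\int_0^sK\Big)\int_0^sxK(x)\,dx,$$

where we enlarged the triangle to the square $(0,s)^2$. This gives the first inequality. The second holds because $\int_0^sK\le1/2$. □

## 3. The criterion and its average

From now on $K$ is as in the Theorem, and

$$M=\sup K,\qquad b=\frac1{4M},\qquad c=\frac{K(b)}4.$$

Note that $c>0$, for otherwise $K$ would vanish outside $(-b,b)$ and have integral at most $2bM=1/2$.

**Lemma 3.** *Let $X_1,\ldots,X_n$ be distinct real numbers, and let $T>0$. If $N$ of them lie in an interval of length $b/T$, then*

$$\frac1T\int_0^TC_n(1/t)\,dt\ \le\ \frac T{n^2}\Big(\frac{Mn}2-cN(N-1)\Big).$$

**Proof.** Expanding the square gives

$$\int f_{nh}^2=\frac1{nh}\int K^2+\frac1{n^2h}\sum_{i\ne j}(K*K)\Big(\frac{X_i-X_j}h\Big).$$

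Since $\int K^2\le M$, $K\ge0$ and $n(n-1)\le n^2$, it follows that

$$n^2C_n(1/t)\le Mnt-\sum_{i\ne j}tL\big(t|X_i-X_j|\big).$$

Average over $t\in(0,T)$. The first term gives $MnT/2$. With $s=T|X_i-X_j|$, the summand for the pair $(i,j)$ gives

$$\frac T{s^2}\int_0^suL(u)\,du.$$

By Lemma 2, this is nonnegative for every pair. For the $N(N-1)$ ordered pairs in the given interval we have $s\le b$, so $1-2\int_0^sK\ge1/2$ and $\int_0^suK(u)\,du\ge K(b)s^2/2$. By Lemma 2 again, each of these pairs gives at least $cT$. □

## 4. Proof of the theorem

Let $N$ be the number of observations in $[0,b/n^2]$. The observations are almost surely distinct, so Lemma 3 applies with $T=n^2$. As $\int f_n^2\ge0$ and $K\le M$, we obtain

$$-\frac{2M}H\ \le\ C_n(H)\ \le\ \frac1{n^2}\int_0^{n^2}C_n(1/t)\,dt\ \le\ \frac{Mn}2-cN(N-1).$$

Therefore

$$\frac{2M}{nH}\ \ge\ c\,\frac{N(N-1)}n-\frac M2.\tag{1}$$

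The variable $N$ is binomial with mean $m_n=n\int_0^{b/n^2}f$. The growth condition implies $\delta^{-1/4}\int_0^\delta f\to\infty$ as $\delta\downarrow0$, and so $m_n/\sqrt n\to\infty$. By Markov's inequality,

$$P(N\le m_n/2)\le e^{m_n/2}Ee^{-N}\le e^{m_n/2-(1-1/e)m_n}\le e^{-m_n/8}.$$

This is summable in $n$, so $N/\sqrt n\to\infty$ almost surely by the Borel–Cantelli lemma.

Now (1) gives $nH\to0$ almost surely, and Lemma 1 gives $\int|f_n-f|\to2$ almost surely. The error never exceeds 2, so its expectation also tends to 2. □

## 5. Some remarks on the class of counterexamples

The growth condition on $f$ was used only to find intervals $I_n$ of length $b/n^2$ with $\sqrt n\int_{I_n}f\to\infty$. The Theorem therefore holds for every density that admits such intervals, wherever they lie and whatever the density does elsewhere.

Exact minimization is not needed either. Suppose only that $H$ is measurable and

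$$C_n(H)\le\inf_{h\ge n^{-2}}C_n(h)+n.$$

The average in Section 4 involves only smoothing factors $h\ge n^{-2}$. Thus (1) holds with $M/2+1$ in place of $M/2$, and the conclusions are unchanged. In particular, they hold for near-minimizers when the infimum of $C_n$ is not attained.
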